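# On the Last Iterate of Shuffling-Type Gradient Algorithms: Tight Rates to a Global Solution and the Optimal Data Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling SGD is known to reach a global solution, on average over its epochs, for over-parameterized problems with star-smooth-convex components and an average PL inequality. We determine what can be guaranteed for the last iterate. With the best bounded learning rate schedule, accuracy $\varepsilon$ costs $\Theta(\varepsilon^{-2})$ gradient evaluations for i.i.d. sampling, $\Theta(\varepsilon^{-3/2})$ for Incremental Gradient, and $\Theta(\varepsilon^{-4/3})$ for Random Reshuffling. Alternating one permutation with its reverse costs $O(\varepsilon^{-5/4})$. No rule for choosing permutations improves this exponent, even if it is random, adaptive, or knows the objective. Thus the data order determines the complexity exponent although there is no noise at the solution. All lower bounds hold in dimension six.

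## 1 Introduction

Training a model on $n$ examples leads to the problem

$$\min_{w\in\mathbb R^d}\Big\{F(w):=\frac1n\sum_{i=1}^n f_i(w)\Big\},\tag{1}$$

with smooth and possibly non-convex $f_i$. In practice, SGD passes through the data in shuffled order, the model is large enough to fit every example, and the final weights are kept.

Nguyen and Tran (2023) gave a non-convex framework for the first two features. Under a star-smooth-convex condition and an average Polyak-Łojasiewicz (PL) inequality, they proved that $O(n/\varepsilon^{3/2})$ gradient evaluations bring the loss, averaged over the epochs, within $\varepsilon$ of its global minimum. Their bound is the same for all permutations, and they asked whether randomization improves it. It does not cover the final weights. Nor does it show that shuffling beats i.i.d. sampling, which requires a lower bound. This leads to our question:

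*How close to a global solution is the last iterate, and which data order brings it closest?*

**Contributions.**

- We prove last-iterate rates after $T$ epochs of $T^{-2/3}$ for arbitrary permutations, $T^{-1}+n^{-1/4}T^{-3/4}$ for Random Reshuffling, and $T^{-4/5}$ for a mirrored order. The first two are tight in both $n$ and $T$ over all admissible schedules.
- We prove that $K$ steps of i.i.d. SGD have last-iterate error $\Omega(K^{-1/2})$ for every admissible schedule. Hence every shuffling scheme has a better exponent. To our knowledge, this is the first such separation under interpolation.
- We construct an instance on which *every* sequence of permutations ends with error $\Omega(T^{-4/5})$. The mirrored order therefore has the optimal exponent among all shuffling strategies.

### 1.1 Related Work

**Last iterates under interpolation.** For convex components, the last iterate of i.i.d. SGD has error $\tilde O(1/K)$ (Attia et al., 2025). Liu (2026) showed that Random Reshuffling matches the $1/K$ rate of SGD, and Chen and Zhang (2026) analyzed its last iterate with large steps. Under the PL inequality for $F$, Fan et al. (2023) obtained upper bounds for reshuffling that can be smaller than the known upper bounds for SGD.

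**Star-convexity.** Gower et al. (2021) bounded the best iterate of SGD for quasar-convex objectives. Fatkhullin et al. (2022) studied last iterates under Kurdyka-Łojasiewicz inequalities, and proved tightness for their scalar recursion. The use of homogeneous functions to produce irregular star-convex examples appears in Lee and Valiant (2016).

**Data orders.** The lower bounds of Safran and Shamir (2020) and Cha et al. (2023) use constant steps and noise at the solution. The latter work also covers adaptive permutations. Reversing alternate epochs was studied by Rajput et al. (2022). Smith et al. (2021) derived a modified loss for reshuffled and reversed epochs by backward error analysis. Our upper bounds use their idea in a form that needs only Lipschitz gradients.

Our lower bounds borrow two mechanisms from physics: motion generated by swept area (Shapere and Wilczek, 1989) and the flashing ratchet (see Reimann, 2002).

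## 2 Theoretical Setting

**Algorithm 1 (Shuffling-type gradient algorithm).** Start at $\tilde w_0$. In epoch $t=1,\dots,T$, choose a permutation $\pi^{(t)}$ of $[n]$, put $w_0=\tilde w_{t-1}$, and compute

$$w_i=w_{i-1}-\frac{\gamma_t}{n}\nabla f_{\pi^{(t)}(i)}(w_{i-1}),\quad i=1,\dots,n,\qquad \tilde w_t=w_n .$$

Incremental Gradient (IG) uses one fixed permutation. Random Reshuffling (RR) uses independent uniform permutations. The *mirrored order* alternates one fixed permutation with its reverse. We compare these with *i.i.d. SGD*, $w_k=w_{k-1}-\eta_k\nabla f_{i_k}(w_{k-1})$, where $w_0=\tilde w_0$ and the indices are independent and uniform.

A schedule $(\gamma_t)$ or $(\eta_k)$ is *admissible* if it is a deterministic sequence in $[0,2/L]$. It may depend on the horizon and on all problem constants, and it need not be monotone.

**Assumption 1.** Each $f_i$ is nonnegative and $L$-smooth. There is a point $w_*$ with $f_i(w_*)=0$ for all $i$ and $\|\tilde w_0-w_*\|\le R$.

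**Assumption 2 (Star-smooth-convexity).** For all $w$ and $i$, $\|\nabla f_i(w)\|^2\le 2L\langle\nabla f_i(w),w-w_*\rangle$.

**Assumption 3 (Average PL inequality).** For all $w$, $\frac1n\sum_i\|\nabla f_i(w)\|^2\ge2\mu F(w)$. We write $\kappa=L/\mu$.

***Comparisons.*** These are the assumptions of Nguyen and Tran with $N=0$ and $\sigma_*=0$, after shifting each $f_i$ and enlarging a constant so that $M=2L$. Assumption 1 gives $\|\nabla f_i\|^2\le2Lf_i$. Hence Assumption 2 holds whenever each component is star-convex, meaning $f_i(w)\le\langle\nabla f_i(w),w-w_*\rangle$.

**Lemma 1.** Under Assumptions 1–3, if $\gamma_t\le1/(2L)$ for all $t$, then for any permutations

$$\sum_t\gamma_tF(\tilde w_{t-1})\le4\kappa R^2 .$$

For star-convex components this holds with $\kappa=1$, without Assumption 3.

So the best epoch, or a random one, has error $O(1/T)$. The last iterate is harder because the loss can stay small for a long time and then rise.

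## 3 Tight Rates for the Last Iterate

Throughout, $c$ and $C$ are positive constants that may change between occurrences. In this section they are absolute, and $c_n$ depends only on $n$. We first bound how fast the loss can rise.

**Lemma 2.** Let Assumption 1 hold and let $\gamma_t\equiv\gamma\le c/L$.

(a) For any permutations, $F(\tilde w_t)\le(1+C(L\gamma)^3)F(\tilde w_{t-1})$.

(b) For RR, there is a function $\hat F$ with $\frac12F\le\hat F\le\frac32F$ and $\mathbb E\hat F(\tilde w_t)\le(1+C(L\gamma)^4/n)\,\mathbb E\hat F(\tilde w_{t-1})$.

(c) For the mirrored order, there is a function $\hat F$ with $\frac12F\le\hat F\le\frac32F$ and $\hat F(\tilde w_{t+2})\le(1+C(L\gamma)^5)\hat F(\tilde w_t)$ for even $t$.

**Theorem 1 (Upper bounds).** Let Assumptions 1–3 hold.

(a) I.i.d. SGD with $\eta_k=1/(2L\sqrt K)$ has $\mathbb EF(w_K)\le C\kappa LR^2K^{-1/2}$.

(b) RR with $L\gamma_t=c\min\{1,(n/T)^{1/4}\}$ has $\mathbb EF(\tilde w_T)\le C\kappa LR^2(T^{-1}+n^{-1/4}T^{-3/4})$.

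(c) Any permutations with $L\gamma_t=cT^{-1/3}$ give $F(\tilde w_T)\le C\kappa LR^2T^{-2/3}$.

(d) The mirrored order with $L\gamma_t=cT^{-1/5}$ gives $F(\tilde w_T)\le C\kappa LR^2T^{-4/5}$.

Our main result is that none of these exponents can be improved.

**Theorem 2 (Lower bounds).** Fix $L$, $R$, $n\ge3$, a horizon, and any admissible schedule. For each statement below there is an instance in $\mathbb R^6$, with star-convex components and satisfying Assumptions 1–3, for which it holds.

(a) I.i.d. SGD has $\mathbb EF(w_K)\ge cLR^2K^{-1/2}$.

(b) RR has $\mathbb EF(\tilde w_T)\ge cLR^2(T^{-1}+n^{-1/4}T^{-3/4})$.

(c) IG has $F(\tilde w_T)\ge cLR^2T^{-2/3}$.

(d) Every sequence of permutations gives $F(\tilde w_T)\ge c_nLR^2T^{-4/5}$.

The instances have $\mu\ge cL$ in (a)–(c), and $\mu\ge c_nL$ in (d).

The instance in (d) is chosen before the permutations, so it covers random and adaptive rules. Single Shuffling draws the order in (c) with probability $1/n!$, so its exponent is also $2/3$.

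**Corollary 1.** Fix $n\ge3$, $L$, $R$ and a sufficiently large $\kappa$. With the best admissible schedule, the worst-case number of gradient evaluations needed for last-iterate error $\varepsilon$ is as in the last four rows of Table 1.

**Table 1.** Complexity under interpolation. The dependence on $L,R,\kappa$ is suppressed.

| Components | Sampling | Guarantee | Complexity | Reference |
|---|---|---|---|---|
| Convex | i.i.d. | last iterate | $\tilde O(\varepsilon^{-1})$ | Attia et al. (2025) |
| Assumptions 1–3 | any permutations | average loss | $O(n\varepsilon^{-3/2})$ | Nguyen and Tran (2023) |
| Assumptions 1–3 | i.i.d. | last iterate | $\Theta(\varepsilon^{-2})$ | this paper |
| Assumptions 1–3 | IG, or worst order | last iterate | $\Theta(n\varepsilon^{-3/2})$ | this paper |
| Assumptions 1–3 | RR | last iterate | $\Theta(n\varepsilon^{-1}+n^{2/3}\varepsilon^{-4/3})$ | this paper |
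| Assumptions 1–3 | mirrored, or best order | last iterate | $\Theta_n(\varepsilon^{-5/4})$ | this paper |

***Computational complexity.*** RR overtakes optimally scheduled i.i.d. SGD once $\varepsilon$ is below a constant multiple of $1/n$. Allowing individual shuffling steps $\gamma_t/n$ as large as $2/L$ changes no exponent: apply Theorem 2 with $L/n$ in place of $L$, at the cost of constants depending on $n$. All proofs are in the Appendix.

## 4 Conclusion and Future Research

For star-smooth-convex problems with interpolation, the data order limits how fast the loss can rise, and this determines the accuracy of the final weights. Shuffling improves on i.i.d. sampling, random shuffling improves on a fixed order, and the mirrored order has the best possible exponent.

We have not determined the sharp dependence on $\kappa$, or the dependence on $n$ for the best order. Our lower bounds also do not cover momentum, or learning rates that are unbounded or chosen from observed losses.

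# Appendix

We write $\eta$ for the size of one step, so $\eta=\gamma/n$ in an epoch with rate $\gamma$. The symbol $\operatorname{avg}$ denotes an average over $i\in[n]$.

## A Upper bounds: Proofs of Lemma 1, Lemma 2 and Theorem 1

By scaling, assume $L=1$.

### A.1 Proof of Lemma 1

In one epoch, let $G_i=\|\nabla f_{\pi(i)}(w_{i-1})\|$. By Assumption 2, step $i$ decreases $\|w-w_*\|^2$ by at least $\eta G_i^2/2$. Smoothness gives $\|\nabla f_{\pi(i)}(w_0)\|\le G_i+\eta\sum_jG_j$. Hence

$$2\mu F(w_0)\le(1+\gamma)^2\operatorname{avg}G_i^2\le4\operatorname{avg}G_i^2 .$$

Summing over epochs proves the claim.

For star-convex components, step $i$ decreases the squared distance by at least $\eta f_{\pi(i)}(w_{i-1})$. The function $\sqrt{f_i}$ is $2^{-1/2}$-Lipschitz, so the same comparison gives $F(w_0)\le4\operatorname{avg}f_{\pi(i)}(w_{i-1})$. ∎

### A.2 Proof of Lemma 2

Put $g_i=\nabla f_i(w)$. For a permutation $\pi$, define the following functions of $w$:

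$$d_i=-\eta\sum_{j<i}g_{\pi(j)},\qquad U_\pi^2=\operatorname{avg}\|d_i\|^2,\qquad V_\pi=\operatorname{avg}\nabla f_{\pi(i)}(w+d_i).$$

The maps $d_i$ and $U_\pi$ are $\gamma$-Lipschitz, and $V_\pi$ is $2$-Lipschitz. Also,

$$\|V_\pi-\nabla F\|\le U_\pi,\qquad U_\pi^2\le2\gamma^2F .$$

For an epoch started at $w$, let $r=\max_i\|w_{i-1}-w-d_i\|$. Smoothness gives $r\le\gamma(r+U_\pi)$. Therefore

$$w_n=w-\gamma(V_\pi+e),\qquad\|e\|\le2\gamma U_\pi.\tag{2}$$

**(a)** The usual descent estimate (see Mishchenko et al., 2020) gives

$$F(w_n)\le F(w)+\tfrac\gamma2\|V_\pi+e-\nabla F(w)\|^2\le(1+4\gamma^3)F(w).$$

**The modified loss.** Let $\pi$ have a distribution that is invariant under reversal. Put $V=\mathbb EV_\pi$, $U^2=\mathbb EU_\pi^2$, and

$$\hat F(w)=\mathbb E\operatorname{avg}f_{\pi(i)}(w+d_i)+\frac{\eta}{2n}\sum_{j<i}\langle g_j,g_i\rangle .$$

The last term equals $-\frac12\operatorname{avg}\langle g_{\pi(i)},d_i\rangle$ for every $\pi$. Smoothness then gives $|\hat F-F|\le(\gamma+\gamma^2)F\le F/2$.

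The function $\hat F$ is locally Lipschitz, and all $g_i$ are differentiable almost everywhere. Each index precedes any other with probability $1/2$, so at such points

$$\mathbb E\operatorname{avg}(Dd_i)^\top g_{\pi(i)}=-\frac{\eta}{2n}\nabla\sum_{j<i}\langle g_j,g_i\rangle .$$

Consequently

$$\nabla\hat F-V=\mathbb E\operatorname{avg}(Dd_i)^\top\big(\nabla f_{\pi(i)}(w+d_i)-g_{\pi(i)}\big),$$

which has norm at most $\gamma U$. Integrate along almost every segment with direction $h$ and use continuity. For all $w$ and $h$, we obtain

$$\hat F(w+h)\le\hat F(w)+\langle V(w),h\rangle+\gamma U(w)\|h\|+2\|h\|^2.\tag{3}$$

**(b)** Take $\pi$ uniform and $h=w_n-w$. By (2),

$$\|\mathbb Eh+\gamma V\|\le2\gamma^2U,\qquad\mathbb E\|h\|^2\le C\gamma^2(\|V\|^2+U^2).$$

Thus (3) gives $\mathbb E\hat F(w_n)\le\hat F(w)-\frac\gamma2\|V\|^2+C\gamma^2U^2$.

The variance formula for sampling without replacement gives $U^2\le\gamma^2(\|\nabla F\|^2+2F/n)$. Since $\|\nabla F\|\le\|V\|+U$, we get $U^2\le4\gamma^2(\|V\|^2+F/n)$. Substitution proves (b).

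**(c)** Take the uniform distribution on the fixed permutation and its reverse. The first epoch moves by $O(\gamma(\|V\|+U))$. By (2) and the Lipschitz bounds, the two epochs together move by

$$h=-2\gamma V+O\big(\gamma^2(\|V\|+U)\big).$$

Now (3) and Young's inequality give $\hat F(w+h)\le\hat F(w)-\gamma\|V\|^2+C\gamma^3U^2$. Use $U^2\le2\gamma^2F$. ∎

### A.3 Proof of Theorem 1

In (b)–(d), the chosen $\gamma$ bounds the product of all growth factors in Lemma 2 by a constant. For the mirrored order with odd $T$, use Lemma 2(a) in the last epoch. Hence $\mathbb EF(\tilde w_T)\le C\,\mathbb EF(\tilde w_t)$ for every even $t<T$. Lemma 1 gives $\mathbb EF(\tilde w_T)\le C\kappa R^2/(\gamma T)$.

In (a), smoothness gives $\mathbb EF(w_{k+1})\le(1+\eta^2)\mathbb EF(w_k)$. The distance estimate in A.1 gives $\eta\sum_{k<K}\mathbb EF(w_k)\le\kappa R^2$. Conclude in the same way. ∎

## B Preliminary results for the hard instances

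**Homogeneity.** Our components are nonnegative and positively homogeneous of degree two. Thus $\langle\nabla f_i(w),w\rangle=2f_i(w)$, and they are star-convex about $w_*=0$. Every step $w\mapsto w^+$ satisfies

$$\|w^+\|^2\ge\|w\|^2-4\eta f_i(w).\tag{4}$$

We will verify smoothness and Assumption 3 with constants independent of the horizon. It suffices to treat $\|\tilde w_0\|\le2$ and schedules bounded by a small constant $\gamma_0$. The general case follows by multiplying the components by a small constant times $L$, and the initial point by $R/2$.

**Common ingredients.** Choose $\xi_i\in\{0,\pm1\}$ with $\lfloor n/2\rfloor$ entries of each sign. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

The instances have a small parameter $b$ and three distinguished coordinates:

- $u$ stays close to $1$;
- $\sigma$ sets the loss level, which is of order $a^2$, where $a=b\sigma$;
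- $s$ is a clock that makes the loss peak at the final step.

For a constant $0<\alpha\le1/128$, the clock term is

$$\Gamma=-\tfrac12\alpha b^2s^2\,\chi\big(|s|/(4\sigma)\big),\qquad -a^2/4\le\Gamma\le0 .$$

Terms containing $\chi$ are defined as zero for $\sigma\le0$, and $\chi(\sigma/y)$ means zero for $y\le0$. Each such term below is smooth on $\{\sigma>0\}$, with value $O(\sigma^2)$, gradient $O(\sigma)$ and bounded Hessian. Its extension by zero therefore has a Lipschitz gradient.

In every instance, $F\ge a^2/2$. Also, $f_i=O(a^2)$ whenever the coordinates other than $u,\sigma,s$ are $O(a)$.

Let $\tau_k$ be the sum of the first $k$ step sizes, and let $\tau$ be the sum of all of them. Instances with a clock start at

$$u=1,\qquad\sigma=s=\rho\,e^{-\alpha b^2\tau},\qquad\text{all other coordinates }0,\tag{5}$$

where $\rho$ is a small constant.

**Lemma 3.** Suppose that at all steps $j\le k$ we have $s_j/4\le\sigma_j\le4s_j$, the coordinates other than $u,\sigma,s$ are $O(a)$, and

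$$\log(s_j/s_0)=\alpha b^2\tau_j+O(1),\tag{6}$$

with constants independent of $\rho$. Then $\sigma_k=O(\rho)$ and $u_k^2\ge1-O(\rho^2/\alpha)$. If $k$ is the last step, the final loss is at least $c\rho^2b^2$.

*Proof.* We have $s_j\asymp\rho e^{-\alpha b^2(\tau-\tau_j)}$. Hence the sum of $\eta f_i$ along the run is $O(\rho^2/\alpha)$. Apply (4), noting that all coordinates except $u$ are $O(\rho)$. At the last step, $\sigma\ge c\rho$. ∎

Each step below multiplies $u$ by a positive number. For small $\rho$, Lemma 3 therefore maintains $u\ge1/2$ and $\sigma\le1/4$ inductively.

## C Main results: Proof of Theorem 2(c) and (d)

Here the sampled gradients move a planar coordinate around small loops, and the area of those loops increases $\sigma$.

### C.1 The instance and one epoch

The coordinates are $u,\sigma,s,v\in\mathbb R$ and $x\in\mathbb R^2$. Let $Q_\varphi$ denote rotation by $\varphi$, and put

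$$\varphi=b^{-1}\log(\sigma/u),\qquad X=Q_{-\varphi}x/a,\qquad\omega=\chi(\sigma/s).$$

For vectors $e_i\in\mathbb R^2$ with $\|e_i\|\le1$ and $\sum_ie_i=0$, define

$$f_i=\tfrac12\|x\|^2+\tfrac12(v-a\xi_i)^2+3a^2+\Gamma+a^2\chi(\sigma/u)\chi(\|X\|)\Big(\tfrac12(X^{(2)})^2+\omega\langle e_i,X\rangle\Big).\tag{7}$$

Superscripts denote coordinates. The last term is at least $-2a^2$, so $f_i\ge0$. Averaging over $i$ gives $F\ge2a^2$.

Each derivative of the last term costs a factor $O(1/a)$, so its Hessian is bounded uniformly in $b$. Assumption 3 follows from

$$\operatorname{avg}(\partial_vf_i)^2\ge v^2+a^2/2,\qquad\nabla_xf_i=x+O(a),\qquad f_i\le C(\|x\|^2+v^2+a^2).$$

Write $A=\operatorname{diag}(1,2)$, $p=AX+\omega e_i$, and $X\wedge p=X^{(1)}p^{(2)}-X^{(2)}p^{(1)}$. Suppose $0<\sigma\le u$, $0<s\le4\sigma$, $|v|\le2a$, and $\|X\|$ is small. Then $\partial_\varphi f_i=-a^2X\wedge p$, and one step gives

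$$\begin{aligned}
x^+&=aQ_\varphi(X-\eta p), &\sigma^+/\sigma&=1+\eta b\,X\wedge p-\eta b^2\zeta,\\
u^+/u&=1-\eta b(\sigma/u)^2X\wedge p,\quad &s^+/s&=1+\eta b^2(\alpha+O(\|X\|)),
\end{aligned}\tag{8}$$

where $\zeta=6+\xi_i^2-\xi_iv/a+O(\|X\|)\in[1,C]$. Since $v^+=(1-\eta)v+\eta a\xi_i$, the bound $|v|\le2a$ persists for small $b$. Moreover,

$$\begin{aligned}
\|X^+\|&\le(1-\eta/2)\|X\|+2\eta\omega,\\
\|X^+-(X-\eta p)\|&\le C\eta(|X\wedge p|+b)\|X-\eta p\|.
\end{aligned}\tag{9}$$

Now consider one epoch. Let $\Delta$ denote the change over that epoch, and let $\omega$ denote its value at the start. Put $\delta=\|X_0\|+(\omega+b)\gamma$ and define

$$Z_0=X_0,\qquad Z_{k+1}=Z_k-\eta(AZ_k+\omega e_{\pi(k+1)}),\qquad\mathcal A=\sum_{k=0}^{n-1}Z_{k+1}\wedge Z_k .$$

**Lemma 4.** Suppose the epoch starts with $u\ge1/2$, $0<s/2\le\sigma\le1/4$ and $|v|\le2a$. If $\|X_0\|$, $\gamma$ and $b$ are small enough, then $\|X_k\|,\|Z_k\|\le C\delta$ throughout the epoch, and

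$$b^{-1}\Delta\log\sigma=\mathcal A+O(\gamma(\delta^3+b)),\qquad X_n=Z_n+O(\gamma(\delta^2+b)),\tag{10}$$

$$\|X_n\|^2\le(1-\gamma/2)\|X_0\|^2+C\gamma(\omega^2\gamma^2+b^2).\tag{11}$$

*Proof.* During the epoch, $u,\sigma,s$ change by factors $1+O(b\gamma)$, and $\omega$ changes by $O(b\gamma)$. So (8) and (9) remain valid, and they give the norm bounds.

By (9), each step differs from the recursion for $Z$ by $O(\eta(\delta^2+b))$. Hence $\|X_k-Z_k\|\le C\gamma(\delta^2+b)$.

By (8), $b^{-1}\Delta\log\sigma=\eta\sum_kX_k\wedge p_k+O(\gamma b)$. Replacing $X_k$ by $Z_k$ and freezing $\omega$ turns this sum into $\mathcal A$. The error is

$$O\big(\gamma(\delta+\omega+b)\cdot\gamma(\delta^2+b)+\gamma b\big)=O(\gamma(\delta^3+b)).$$

Finally, $\sum_ie_i=0$ gives $Z_n=(I-\gamma A)Z_0+O(\gamma^2(\delta+\omega))$. Thus $\|X_n\|\le(1-\gamma/2)\|X_0\|+C\gamma(\omega\gamma+b)$. Convexity of the square gives (11). ∎

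Starting from $X=0$, inequality (11) keeps $\delta\le C(\gamma_0+b)$ in all epochs.

### C.2 Proof of Theorem 2(d)

Constants in this subsection may depend on $n$. Take $\alpha=1/128$ and

$$e_i=r_i(1,1),\qquad r_1=-\tfrac12,\qquad r_i=\tfrac1{2(n-1)}\quad(i\ge2).$$

Because $n\ge3$, we have $|r_i+r_j|\ge c$ for $i\ne j$. Start from (5), with $b=c_*T^{-2/5}$ for a small constant $c_*$.

**Every permutation sweeps area.** Define the linear forms $P(Z)=Z^{(1)}-2Z^{(2)}$ and $D(Z)=Z^{(1)}-Z^{(2)}$. Write $P_k,D_k$ for their values at $Z_k$. Then

$$D_{k+1}-D_k=-\eta P_k,\qquad P_{k+1}-P_k=\eta(\omega r_{\pi(k+1)}+O(\delta)),$$

and $Z_{k+1}\wedge Z_k=P_{k+1}D_k-D_{k+1}P_k$. Summation gives the exact identity

$$\mathcal A=P_nD_n-P_0D_0+\frac\eta2\sum_{k=0}^{n-1}(P_k+P_{k+1})^2-\frac\eta2(P_n^2-P_0^2).\tag{12}$$

The last term is $O(\gamma^2\delta^2)$, since $P_n-P_0=O(\gamma\delta)$. The first two squares in the sum add up to at least

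$$\tfrac12(P_2-P_0)^2\ge\eta^2(c\,\omega^2-C\delta^2).$$

Let $\Lambda=b^{-1}\log\sigma-P(X)D(X)-\theta\|X\|^2$. Equations (10)–(12) give

$$\Delta\Lambda\ge(c-C\theta)\omega^2\gamma^3+\tfrac\theta2\gamma\|X_0\|^2-C(\delta+\gamma)\gamma\delta^2-C\gamma b .$$

Choose $\theta$ small, and then $\gamma_0$ and $c_*$ small. For every permutation we obtain

$$\Delta\Lambda\ge\gamma(c\delta^2-Cb),\qquad b\Lambda=\log\sigma+O(b).\tag{13}$$

**The loss level follows the clock.** Since $\|X\|$ is small, each step increases $\log s$ by between $\alpha b^2\eta/2$ and $2\alpha b^2\eta$.

While $\sigma\ge2s$, we have $\omega=0$, so $\|X\|$ decays geometrically by (9). By (8), $\log\sigma$ gains at most $b\sum\eta\|X\|^2=O(b)$ during such a stretch. Hence $\sigma\le3s$ always.

In an epoch starting with $\sigma\le s$, we have $\omega=1$ and $\delta\ge\gamma$. Then

$$b\,\Delta\Lambda\ge cb\gamma^3-Cb^2\gamma\ge2\alpha b^2\gamma-Cb^{5/2}.$$

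Over any string of such epochs, $\log(\sigma/s)$ therefore falls by at most $C(b+b^{5/2}T)$. The string begins with $\log(\sigma/s)\ge-Cb$. For small $c_*$, it follows that $\sigma\ge s/2$ always.

**The clock is accurate.** Sum (13) up to any epoch. Using $\sigma\le3s$ and the upper bound on the growth of $s$, we get $\sum_t\gamma_t\delta_t^2\le C(b\tau+1/b)$. By (8) and Cauchy–Schwarz, the error in (6) is at most

$$Cb^2\sum_t\gamma_t\delta_t+Cb^4\tau\le C\big(b^{5/2}\tau+b^{3/2}\sqrt\tau\big)\le C,$$

since $\tau\le T$. Lemma 3 closes the induction over epochs and gives $F(\tilde w_T)\ge cb^2\ge c_nT^{-4/5}$. Neither the instance nor the initial point depended on the permutations. ∎

### C.3 Proof of Theorem 2(c)

Relabel so that the order is $1,\dots,n$. In (7), delete $\Gamma$ and set $\omega\equiv1$. Lemma 4 then holds without any condition on $s$. Take

$$e_i=\big(\cos(2\pi i/n),\,-\sin(2\pi i/n)\big),\qquad b=c_*T^{-1/3}.$$

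Since $Z_k=Z_0-\eta\sum_{j\le k}e_j+O(\gamma\delta)$ and $\delta\ge\gamma$,

$$\mathcal A=-\eta^2\sum_{j<i}e_j\wedge e_i+O(\gamma\delta^2)=\frac{\eta^2n}{2}\cot\frac\pi n+O(\gamma\delta^2)\ge c\gamma^2-C\gamma\delta^2,$$

with absolute constants. Put $\Lambda=b^{-1}\log\sigma-\theta\|X\|^2$ for a large absolute constant $\theta$. For small $\gamma_0$, (10) and (11) give

$$b\,\Delta\Lambda\ge cb\gamma^2-Cb^2\gamma\ge b^2\gamma-Cb^3 .$$

Let $\sigma_t$ now denote the value after epoch $t$. As long as Lemma 4 applies, it follows that for $t\le t'$,

$$\sigma_t\le C\sigma_{t'}\,e^{-b^2(\gamma_{t+1}+\dots+\gamma_{t'})},\qquad\sum_{t\le t'}\gamma_tb^2\sigma_t^2\le C\sigma_{t'}^2.\tag{14}$$

Start from $u=1$ and $\sigma_0\in[0,\rho]$, with the other coordinates zero. The quantity $\max_{0\le t\le T}|\sigma_t|$ is continuous in $\sigma_0$. It vanishes at $\sigma_0=0$ and is at least $\rho$ at $\sigma_0=\rho$. Choose $\sigma_0$ so that it equals $\rho$.

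By (4) and (14), $u^2\ge1-C\rho^2$ inductively. For small $\rho$, Lemma 4 therefore applies in every epoch. Then (14) gives $\sigma_T\ge\rho/C$, and $F(\tilde w_T)\ge2b^2\sigma_T^2\ge cT^{-2/3}$. ∎

## D Main results: Proof of Theorem 2(a) and (b)

Here random sampling makes a linear system fluctuate, and a ratchet converts the fluctuations into growth of $\sigma$. We first show that no schedule with a large total step size can suppress these fluctuations.

### D.1 Oscillation of a linear recursion

Let $A=\operatorname{diag}(1,2,3)$, $\mathbf 1=(1,1,1)$ and $\ell=(1,-2,1)$. Note that $\ell^\top\mathbf 1=\ell^\top A\mathbf 1=0$. For small $\lambda>0$ and $G\ge3$, start from $z^\circ=0$. At a step of size $\eta$ with index $i$, update

$$z^\circ\leftarrow z^\circ-\lambda\eta(Az^\circ+G\xi_i\mathbf 1),\qquad Y^\circ=\ell^\top z^\circ.\tag{15}$$

Each coordinate of $z^\circ$ stays in $[-G,G]$.

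A *round* is one step for i.i.d. sampling and one epoch for RR. Let $h_r$ be $\lambda$ times the total step size in round $r$. Put

$$v_r=G^2h_r^2\quad\text{(i.i.d.)},\qquad v_r=G^2h_r^4/n\quad\text{(RR)}.$$

Group consecutive rounds into *blocks* with $\sum h_r\in[1,2]$, leaving an incomplete block at the end if necessary. Let $\nu_j^2$ be the sum of $v_r$ over block $j$.

Fix a smooth even function $H:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and satisfies $H(2y)=H(y)$ for $y\ge1$. Require $H=0$ on $[1,2^{1/4}]$ and $H=1$ on $[2^{1/2},2^{3/4}]$. For $q\ge1$, the interval $[q,4q]$ then contains intervals of length $q/6$ on which $H$ is identically $0$ and identically $1$.

A *$\Theta$-cycle* is an interval of steps containing two runs of consecutive steps, each of total step size at least $1$, with the following property. On $[Y^\circ-\Theta,Y^\circ+\Theta]$, we have $H\equiv0$ at the start of every step of one run, and $H\equiv1$ at the start of every step of the other.

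**Lemma 5.** There are absolute constants $\lambda_0,p_0,C_0>0$ such that the following holds for $\lambda\le\lambda_0$ and $\Theta\ge1$. Consider $m\ge C_0\log G$ consecutive blocks, at most $m/10$ of which have $\nu_j<C_0\Theta$. With probability at least $1-\exp(-cm/\log^2G)$, they contain at least $p_0m$ disjoint $\Theta$-cycles.

*Proof.* **Step 1: one round.** Round $r$ maps $z^\circ$ to $D_rz^\circ+\zeta_r$. The matrix $D_r$ is deterministic and diagonal, with $l$-th entry $e^{-lh_r(1+O(\lambda))}\le e^{-h_r}$. The vectors $\zeta_r$ are independent and symmetric.

Each coordinate of $\zeta_r$ has variance $\asymp v_r$ and fourth moment $O(v_r^2)$. This is immediate for i.i.d. sampling. For RR, the $l$-th coordinate is $-\lambda G\eta\sum_iq_i\xi_{\pi(i)}$, where $q_i=(1-\lambda\eta l)^{n-i}$. Its variance is

$$(\lambda G\eta)^2\,\frac{\sum_i\xi_i^2}{n-1}\sum_i(q_i-\bar q)^2\asymp v_r .$$

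Let $B_r=\lambda G\eta\max_k|\sum_{i\le k}\xi_{\pi(i)}|$. We use the standard bound

$$\mathbb E\max_k\Big|\sum_{i\le k}\xi_{\pi(i)}\Big|^4\le Cn^2 .$$

It follows by applying Doob's inequality to the martingale $(n-k)^{-1}\sum_{i\le k}\xi_{\pi(i)}$ for $k\le n/2$, whose increments are $O(1/n)$, and reversing the permutation for the other half. Thus $\mathbb E(h_rB_r)^4\le Cv_r^2$.

By summation by parts, the noise accumulated after $k$ steps of the epoch is

$$-\lambda G\eta\Big(\sum_{i\le k}\xi_{\pi(i)}\Big)\mathbf 1+O(h_rB_r).\tag{16}$$

Taking $k=n$ proves the fourth-moment bound.

**Step 2: one block.** Let $z_j,Y_j$ be the values of $z^\circ,Y^\circ$ at the start of block $j$, and put $S_j^2=\mathbb E\|z_j\|^2$. Let $\Omega_j$ be the maximum of $|\ell^\top Az^\circ|$ within the block. Each step in that block changes $Y^\circ$ by at most $\lambda\eta\Omega_j$. We claim that

$$S_{j+1}\ge c(S_j+\nu_j),\quad\mathbb E\|z_j\|^4\le CS_j^4,\quad\mathbb E\Omega_j^2\le CS_{j+1}^2,\quad\sum_{i=0}^2\mathbb EY_{j+i}^2\ge cS_j^2.\tag{17}$$

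The first two follow coordinatewise from independence and Step 1.

For the third, undo the diagonal contraction and apply Doob's inequality. This bounds the expected maximum of $\|z^\circ\|^2$ at round boundaries by $C(S_j^2+\nu_j^2)$. Inside RR epochs, $\ell^\top A$ annihilates the first term of (16), and the remainders contribute at most $C\sum_r\mathbb E(h_rB_r)^2\le C\nu_j^2$.

For the fourth, consider the map from $z_j$ to the conditional means of $Y_j,Y_{j+1},Y_{j+2}$. Its matrix is $(\ell_le^{-lt_i})_{i,l}+O(\lambda)$, where $t_0=0$ and $t_{i+1}-t_i\in[1,2]$. Up to diagonal scalings, the leading term is a Vandermonde matrix with uniformly separated nodes. The inverse is therefore uniformly bounded for small $\lambda$.

**Step 3: many regular indices.** Let $J\ge3$ and $C_1$ be large absolute constants, fixed in Step 4. Put $\bar S_j=\max\{S_j,C_1\Theta\}$.

The increments of $\log\bar S_j$ are at least $-C$, and their sum is at most $\log(2G)$. Their positive parts therefore sum to at most $Cm$. Hence there is an absolute $C_2$, independent of $J$ and $C_1$, such that for each $k$, at most $m/10$ indices have $\bar S_{j+k}>C_2^k\bar S_j$.

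For large $C_0$, at least $m/2$ indices $j$ are thus *regular*: the blocks $j,\dots,j+J-1$ lie in the given range, and

$$S_j\ge C_1\Theta,\qquad S_{j+2}\le C_2^2S_j,\qquad S_{j+J}\le C_2^JS_j .$$

**Step 4: a slow crossing.** Fix a regular $j$. By (17), some $i\in\{0,1,2\}$ has $\mathbb EY_{j+i}^2\ge cS_j^2$, while $\mathbb E\|z_{j+i}\|^4\le CS_j^4$. The Paley–Zygmund and Markov inequalities give, with probability at least $4p$,

$$|Y_{j+i}|\ge4q,\qquad\|z_{j+i}\|\le Cq,\qquad\text{where }q=cS_j .$$

Here $p,c,C$ do not depend on $J$. Choose $J$ so large that, on this event, the contribution of $z_{j+i}$ to $Y_{j+J}$ is at most $q$ in absolute value. The remaining contribution is independent and symmetric. So, with probability at least $2p$, $Y^\circ$ crosses $[q,4q]$ or its negative.

By (17) and regularity, the maximum of $\Omega_j,\dots,\Omega_{j+J-1}$ is at most $C_Jq$, except with probability $p$. On the remaining event, crossing an interval of length $q/18$ requires consecutive steps inside it with total size at least $(18C_J\lambda)^{-1}-1$. This is at least $1$ for small $\lambda_0$.

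Apply this to the middle thirds of the two intervals on which $H$ is constant. Choose $C_1$ so that $q/18\ge\Theta+2$. With probability at least $p$, these $J$ blocks then form a $(\Theta+2)$-cycle.

**Step 5: concentration.** Restart (15) from zero $B=\lceil\log(5G)\rceil$ blocks before block $j$, or at the beginning if there are fewer. From block $j$ onward, this changes $Y^\circ$ by at most $1$.

Let $E_j$ be the event that the $J$ blocks form a $(\Theta+1)$-cycle for the restarted recursion. It implies a $\Theta$-cycle for $Y^\circ$, and $\mathbb P(E_j)\ge p$ for regular $j$.

The samples in one block affect at most $B+J$ of these events. By McDiarmid's inequality, at least $pm/4$ of them occur with probability at least $1-\exp(-cm/\log^2G)$. At least a $1/J$ fraction of the corresponding cycles are disjoint. ∎

### D.2 The ratchet

We choose small absolute constants in the order $\theta,\gamma_0,\lambda,\alpha,\rho,c_*$. Put

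$$\beta=c_*K^{-1/2}\quad\text{(i.i.d.)},\qquad\beta=c_*\max\{T^{-1},n^{-1/4}T^{-3/4}\}\quad\text{(RR)},$$

and set $b^2=\theta\beta$ and $G=b/\beta$. In both cases $\beta^2\tau\le1$.

Let $W_0$ be a smooth $1$-periodic function with $W_0'=-1$ outside $(1/8,3/8)+\mathbb Z$. Define

$$W(\psi,Y)=H(Y)W_0(\psi)+(1-H(Y))W_0(\psi+\tfrac12).$$

The coordinates are $u,\sigma,s\in\mathbb R$ and $x\in\mathbb R^3$. With

$$\psi=\beta^{-1}\log(\sigma/u),\qquad z=x/(\beta\sigma),\qquad Y=\ell^\top z,$$

set

$$f_i=\frac\lambda2\sum_{l=1}^3l\Big(x^{(l)}+\frac{a\xi_i}{l}\Big)^2+a^2+\Gamma+\beta^2\sigma^2\chi(\sigma/u)\chi(\sigma/s)W(\psi,Y).\tag{18}$$

We have $|H^{(k)}(Y)|\le C(1+|Y|)^{-k}$ for $k=1,2$. Thus each derivative of the last term costs $O(1/(\beta\sigma))$, and its Hessian is uniformly bounded.

Since $\beta\sigma=a/G$ and $G$ is large, $f_i\ge a^2/2$. Also $\nabla_xf_i=\lambda(Ax+a\xi_i\mathbf 1)+O(a/G)$, so

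$$\operatorname{avg}\|\nabla f_i\|^2\ge c\lambda^2(\|x\|^2+a^2)\ge c\lambda^2F .$$

This verifies Assumption 3.

**One step.** Start from (5). While $0<\sigma\le u$, $s/4\le\sigma\le4s$ and $|x^{(l)}|\le2a$, differentiating (18) gives the one-step changes

$$\begin{aligned}
\Delta\log s&=\eta\alpha b^2+O(\eta\beta^2),\\
\Delta\log\sigma&=-\eta\beta\chi(\sigma/s)W_\psi-\eta b^2(2+O(\lambda))+O(\eta\beta^2),\\
\Delta\log u&=\eta\beta(\sigma/u)^2\chi(\sigma/s)W_\psi+O(\eta\beta^2),\\
\Delta z&=-\lambda\eta(Az+G\xi_i\mathbf 1)+O(\eta).
\end{aligned}\tag{19}$$

The implied constants depend only on $\chi,H,W_0$.

The last line gives $\|z-z^\circ\|\le C/\lambda$. Hence $|x^{(l)}|\le2a$ persists, and $|Y-Y^\circ|\le\Theta:=C/\lambda$. The first line gives (6), because $\beta^2\tau\le1$. Furthermore, $s$ never decreases, and $\sigma$ does not increase when $\sigma\ge2s$. Thus $\sigma\le3s$.

By Lemma 3, it remains to show that $\sigma\ge s/4$ throughout, with probability at least $1/2$.

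**Cycles advance the ratchet.** While $\sigma\le s$, (19) gives

$$\Delta\psi=-\eta\big((1+\sigma^2/u^2)W_\psi+O(\theta+\beta)\big).$$

Our choices make the error inside the parentheses at most $1/2$, and $|\Delta\psi|\le1/16$.

Within distance $1/8$ of $\frac12\mathbb Z$, we have $W_\psi=-1$ for every $Y$. So $\lfloor2\psi\rfloor$ cannot decrease. If this integer is even and $H(Y)=0$, or odd and $H(Y)=1$, then $\Delta\psi\ge\eta/2$. Every $\Theta$-cycle therefore increases $\lfloor2\psi\rfloor$ by at least one.

**There are enough cycles.** Divide the run into windows of $m=\lfloor c\lambda/\beta\rfloor$ blocks, with one possibly incomplete final window. A window has total step size at most $2m/\lambda$. Choose $c$ so that $\log(\sigma/s)$ varies by at most $1/10$ within a window.

By the power mean inequality, a block of $k$ rounds has $\nu_j^2\ge G^2/k$ for i.i.d. sampling and $\nu_j^2\ge G^2/(nk^3)$ for RR. Since $G^2=\theta/\beta$, the number of blocks in the entire run with $\nu_j<C_0\Theta$ is at most

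$$CK\beta\quad\text{(i.i.d.)},\qquad T\min\{1,C(n\beta)^{1/3}\}\quad\text{(RR)}.$$

Here $C$ does not depend on $c_*$. For small $c_*$, both quantities are at most $m/10$, and Lemma 5 applies to every complete window.

There are at most $C\beta\tau\le C/\beta$ complete windows. The probability that any of them has fewer than $p_0m$ disjoint cycles is at most

$$\frac C\beta\exp\Big(-\frac{c}{\beta\log^2(1/\beta)}\Big)\le\frac12 .$$

**Conclusion.** Assume that no window fails. A window starting with $\log(\sigma/s)\ge-1/10$ ends with $\log(\sigma/s)\ge-1/5$.

In any other complete window, $\sigma\le s$ throughout. We use $\log\sigma=\beta\psi+\log u$, equation (19), and the bound $\sigma/u\le C\rho$ from Lemma 3. The change in $\log(\sigma/s)$ over that window is at least

$$\frac\beta2(p_0m-1)-\frac{2m\beta}{\lambda}\big(\alpha+C\rho^2+C\beta\big).$$

This is nonnegative by the choice of $\alpha$, $\rho$ and $c_*$.

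By induction, $\log(\sigma/s)\ge-1/5$ at the end of every complete window, and $\log(\sigma/s)\ge-3/10$ at all times. Lemma 3 now gives final loss at least $c\rho^2b^2\ge c\beta$, with probability at least $1/2$. Since $F\ge0$, taking expectations proves (a) and (b). ∎
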